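# A Short Proof of the Recovery Guarantee for Neuroimaging with Oblong Random Acquisition (NORA)

Claude

*Autonomous unpublished manuscript*

## Abstract

NORA, introduced by Whang, Thomas, Yi and Charles, speeds up two-photon microscopy by measuring a small random part of each blurred frame and recovering the video by nuclear norm minimization. Their main theorem states that order $R(T\mu_b^2+N)\log^2(NT)$ measurements stably determine a rank-$R$ video with $N$ pixels and $T$ frames. We give a short proof of this guarantee, with the same sampling rate, probability and error bound. We run the golfing scheme in a single norm, chosen so that control of individual entries is automatic. This removes the entrywise concentration estimate and the coupled recursions of earlier golfing proofs. The only result we cite in the proof is the matrix Bernstein inequality. The printed theorem omits assumptions that its proof uses, and is false without them. We state these assumptions in weakened form and give counterexamples to their removal.

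## 1 Introduction

A two-photon microscope forms each frame by sweeping a focal spot over the tissue, so its frame rate is limited by the number of points it visits. NORA [1] elongates the spot, visits a different random part of each frame, and uses the low rank of the pixels-by-time matrix to fill in the rest. The main theorem of [1] says that the number of measurements needed scales with the degrees of freedom of the video.

The standard route to such a guarantee is a dual certificate built by the golfing scheme [4, 5]. To obtain a rate linear in the rank, one follows the largest entry of the residual and its largest row and column norms through coupled recursions. One then bounds the spectral norm of the certificate in terms of these quantities [6]. Each of the three needs its own concentration lemma.

We follow one number. It measures the golfing error *before* projection onto the tangent space, and it includes the spectral norm. Once this number is bounded, Cauchy–Schwarz bounds every entry of the projected error. A single contraction lemma then gives convergence of the scheme, the spectral bound on the certificate, and the Frobenius bound needed for noise.

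The statement in [1] cannot be proved exactly as printed, because it allows a video concentrated in one frame and a blur that erases information. We prove it under the assumptions used in its own proof, and in fact under weaker ones. Section 3 gives the statement, Section 4 gives the counterexamples, and Appendix A contains the whole proof.

## 2 Background

**Matrix completion:** Candès and Recht [2] proved exact recovery from random entries, using a dual certificate together with injectivity on a tangent space. Candès and Plan [3] treated bounded noise, and the error bound in [1] is the leading term of theirs. Noise bounds from approximate certificates are surveyed in [13].

**The golfing scheme:** Gross [4] built the certificate from independent batches of samples, and Recht [5] gave a short version for matrix completion. That version assumes joint incoherence, and without this assumption its rate is quadratic in the rank. Chen [6] removed the assumption by also tracking row and column norms. His is the simplest earlier proof we know that reaches the rate of [1], and it is the closest to ours. We take the scheme from Gross and the use of row and column norms from Chen.

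**Sharper rates:** For noiseless, unblurred data, Ding and Chen [7] reduced the second logarithm by a leave-one-out analysis. Hariri [8] removed it using trace moments, and Yan et al. [9] removed it using $U$-statistics and a noncommutative Rosenthal inequality. The proof in [9] also contracts one combined norm, but that norm has an entrywise component which must be estimated. Cai, Lu and You [10] contract a row-sensitive error over independent batches to initialize a nonconvex method.

**Non-orthogonal and grouped measurements:** We handle the blur with a dual basis, as Kueng and Gross [11] did in compressed sensing and Tasissa and Lai [12] did in matrix completion. For block versions of coherence in compressed sensing, see [15].

## 3 NORA Model and Recovery Guarantee

**Data acquisition:** The video is a fixed matrix $X\in\mathbb R^{N\times T}$ of rank $R\ge1$, with compact singular value decomposition $X=U\Sigma V^\top$. The blur is a matrix $B\in\mathbb R^{N\times N}$, and $b_n=B^\top e_n$ is the point-spread function at pixel $n$. Independently in each frame, a uniformly random set of $L'$ pixels is measured. This gives a set $\Omega$ of $M=TL'$ pixel–frame pairs. The data are

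$$Y=\mathcal A(X)+E,\qquad \|E\|_F\le\epsilon,$$

where $\mathcal A(X)$ consists of the entries $b_n^\top Xe_t$ with $(n,t)\in\Omega$.

We write $\|\cdot\|$ for the spectral norm of a matrix and the length of a vector. We assume that $B$ is invertible and that $\|B\|\le1$. The second condition is a normalization: if $\|B\|>1$, divide $B$ and the data by $\|B\|$. Define

$$\mu_b^2=\frac NR\max_n\|U^\top b_n\|^2,\qquad \mu_v^2=\frac TR\max_t\|V^\top e_t\|^2,\qquad \Gamma=\max_n\sum_j\big|\big((BB^\top)^{-1}\big)_{nj}\big|.$$

The coherence $\mu_b$ is that of [1], and $\mu_v$ is its temporal counterpart. The number $\Gamma$ depends only on the optics. It equals $1$ for orthogonal $B$. For the periodic kernel $(\alpha,1-2\alpha,\alpha)$ with $0\le\alpha<1/4$, a Neumann series gives $\Gamma\le(1-4\alpha)^{-2}$ at every image size.

**Recovering the video:** The estimator of [1] and its constrained form are

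$$\widehat X\in\arg\min_{X'}\ \|Y-\mathcal A(X')\|_F^2+\lambda\|X'\|_*, \tag{1}$$

$$\widehat X\in\arg\min_{X'}\ \|X'\|_*\quad\text{subject to}\quad\|Y-\mathcal A(X')\|_F\le\epsilon. \tag{2}$$

We take $\lambda=16\epsilon\sqrt{\Gamma/\min(T,N)}$. When $\epsilon=0$, we read (1) as (2).

**Theorem 1.** *Let $N,T\ge2$, $\beta\ge1/2$ and $C=10^7$. Suppose that*

$$M\ \ge\ C\,\Gamma^4\beta R\,(T\mu_b^2+N\mu_v^2)\log^2(NT).$$

*Then, with probability at least $1-(NT)^{-\beta}$, for every $E$ with $\|E\|_F\le\epsilon$, every solution of (1) or (2) satisfies*

$$\|X-\widehat X\|_F\ \le\ 4\sqrt{\frac{\min(T,N)\,NT}{M}}\;\epsilon\ \le\ 4\sqrt{\frac{\min(T,N)(2NT+M)}{M}}\;\epsilon .$$

Setting $\mu_v=\Gamma=1$ gives the sampling condition, probability and error bound printed in [1]. This is the case treated by the proof there:

- It replaces $\|V^\top e_t\|^2$ by $R/T$, which means $\mu_v=1$.
- It assumes that the expected sampling operator is a multiple of the identity. After normalization this makes $B$ orthogonal, so $\Gamma=1$.
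- It requires $\beta\log(NT)>\log(N+T)$, which forces $\beta>1/2$.

The value of $\lambda$ is left open in [1]. Our $\epsilon$ bounds the total noise, as it does in the constrained program of [1, Appendix A].

The proof in [1] treats measurements as individual pixels, whereas the instrument scans whole lines. Our argument covers that case too.

**Theorem 2.** *Divide the pixels into $J$ lines of equal length, and let the matrix $S_j$ select line $j$. Suppose that each frame independently scans a uniformly random set of lines containing $L'$ pixels in total. Then Theorem 1 holds with*

$$\mu_b^2=\frac NR\max_j\|S_jBU\|^2,\qquad \Gamma=\max_j\sum_i\|S_j(BB^\top)^{-1}S_i^\top\|.$$

## 4 Results

**What is simplified:** Chen's proof [6] uses four concentration lemmas, for the tangent space, the spectral norm, the row and column norms, and the largest entry. The last three are linked by recursions. Here those three become Lemma 2, which makes no probabilistic estimate of any entry, and the recursions become $\|Z_k\|_\rho\le\delta^k$. Noise requires no further probabilistic estimate and no correction to an exact certificate. The one inequality (7) handles both estimators. The blur enters only through the identities (4), and a reader interested in ordinary matrix completion may set $b_n=d_n=e_n$ and $\Gamma=1$ throughout.

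**Why the printed statement needs repair:** In each example below, $R=1$, $N=T$ is large, and the printed condition $M\ge C\beta R(T\mu_b^2+N)\log^2(NT)$ holds. In the first three, $L'=N/2$, so the printed error bound is $4\sqrt{5N}\,\epsilon$. We write $\mathbf 1$ for the all-ones vector.

1. *Temporal coherence is needed.* Take $B=I$, $X=\mathbf 1e_1^\top$ and $\epsilon=0$. Setting the unobserved entries of the first frame to zero preserves the data and lowers the nuclear norm. Hence $X$ is never a solution.

2. *The conditioning of the blur is needed.* Blur across lines with the periodic kernel $(\alpha,1-2\alpha,\alpha)$, with an even number of lines. Let $X_0$ and $X_1$ be the indicator videos of the even and odd lines. Both have $\mu_v=1$ and $\mu_b^2\le2$. Since $B(X_0-X_1)=(1-4\alpha)(X_0-X_1)$, they give identical data under noise of norm at most $\epsilon=(1-4\alpha)N$. Any estimate is at distance at least $N/2$ from one of them. This violates the printed bound as $\alpha\to1/4$.

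3. *The number $\epsilon$ cannot be a bound on each noise entry.* Take $B=I$. Under that reading, $\mathbf 1\mathbf 1^\top$ and $(1+\epsilon)\mathbf 1\mathbf 1^\top$ can give identical data, yet they are $\epsilon N$ apart. If each noise entry is at most $\epsilon_0$ in size, Theorem 1 applies with $\epsilon=\sqrt M\epsilon_0$.

4. *Line scanning needs line coherence.* Take $B=I$, $X=\mathbf 1\mathbf 1^\top$ and a square image, and scan one line per frame. Negate the rows of $X$ in the first line, and then the columns of the frames that scanned that line. The result is a different matrix with the same data and the same nuclear norm.

## 5 Discussion

The proof rests on one observation. A matrix in the tangent space has small entries as soon as its spectral norm is bounded and its rows and columns are short. For the starting matrix $UV^\top$, this is the familiar Cauchy–Schwarz bound. Putting the spectral norm into the contracted quantity makes the same bound available at every step.

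**Limitations:** We have not optimized $C$ or the power of $\Gamma$. A wide, smooth point-spread function has large $\Gamma$, so the guarantee is informative only for mild blur. We keep the factor $\log^2(NT)$ of [1], although one logarithm suffices for noiseless, unblurred data [8, 9]. We do not analyze the extra smoothing term in the software implementation of [1].

## A Appendix: Proof of the recovery guarantee

We first deduce Theorem 1 from Lemmas 2–4 and then prove the lemmas. Put

$$m=\min(T,N),\quad p=\frac M{NT},\quad \ell=\log(NT),\quad \rho^2=\frac{R\mu_b^2}N+\frac{R\mu_v^2}T,\quad \delta=\frac1{32\Gamma}.$$

The hypothesis becomes $p\ge C\Gamma^4\beta\rho^2\ell^2$, and $\|U^\top b_n\|^2+\|V^\top e_t\|^2\le\rho^2$ for all $n,t$.

A maximum absolute row sum bounds every eigenvalue, so $1\le\|B^{-1}\|^2\le\Gamma$. Hence $N\rho^2\ge\|BU\|_F^2\ge R/\Gamma$ and $T\rho^2\ge R$. Substituting these into the hypothesis and using $p\le1$ gives

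$$R\le\delta^2m,\qquad L'=pN\ge C\beta\ell. \tag{3}$$

Let $d_n=B^{-1}e_n/\Gamma$ be the rescaled dual basis. Then

$$\sum_nb_nd_n^\top=\frac I\Gamma,\qquad d_j^\top b_n=\frac{1_{j=n}}\Gamma,\qquad \sum_nb_nb_n^\top\preceq I,\qquad\sum_nd_nd_n^\top\preceq I,\qquad\|U^\top d_n\|\le\rho. \tag{4}$$

The last bound holds because $B^{-1}=B^\top(BB^\top)^{-1}$ expresses $d_n$ as a combination of the $b_j$ whose coefficients have absolute sum at most $1$.

The orthogonal projections onto the tangent space at $X$ and onto its complement are

$$\mathcal PZ=UU^\top Z+ZVV^\top-UU^\top ZVV^\top,\qquad \mathcal P^\perp Z=(I-UU^\top)Z(I-VV^\top).$$

The norm that we contract is

$$\|Z\|_\rho=\max\Big\{\|Z\|,\ \ \max_n\frac{\|d_n^\top ZV\|}\rho,\ \ \max_t\frac{\|U^\top Ze_t\|}\rho\Big\}.$$

Note that $\|UV^\top\|_\rho=1$.

### The golfing scheme

Let $\kappa=\lceil\ell\rceil$ and $q=p/(4\kappa)\ge p/(8\ell)$. Take independent random sets $\Omega_0,\Omega_1,\dots,\Omega_\kappa$. The set $\Omega_0$ contains each pair $(n,t)$ independently with probability $p/4$, and each of the others does so with probability $q$. By Lemma 4, we can arrange that they all lie in $\Omega$ with high probability. For $1\le k\le\kappa$, define

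$$\mathcal R_kW=\frac\Gamma q\sum_{(n,t)\in\Omega_k}(d_n^\top We_t)\,b_ne_t^\top,\qquad Z_0=UV^\top,\qquad Z_k=(\mathcal I-\mathcal R_k)\mathcal PZ_{k-1}.$$

Since $Z_{k-1}$ is independent of $\Omega_k$, Lemma 2 applies at each step and gives $\|Z_k\|_\rho\le\delta^k$. Together with Lemmas 3 and 4, the following therefore hold simultaneously:

$$\Omega_0\cup\dots\cup\Omega_\kappa\subseteq\Omega,\qquad\|Z_k\|\le\delta^k\ \ (k\le\kappa),\qquad\|\mathcal PH\|_F\le\sqrt{8\Gamma/p}\,\|\mathcal A(\mathcal PH)\|_F\ \text{ for all }H.$$

The total failure probability is at most $\big(\kappa(1+N+T)+2\big)(NT)^{-\beta-5}\le(NT)^{-\beta}$. The rest of the argument is deterministic.

The certificate is the telescoping sum

$$\Lambda=\sum_{k=1}^\kappa\mathcal R_k\mathcal PZ_{k-1}=\sum_{k=1}^\kappa(\mathcal PZ_{k-1}-Z_k)=UV^\top-\sum_{k=1}^{\kappa-1}\mathcal P^\perp Z_k-Z_\kappa .$$

The terms after $UV^\top$ have total spectral norm at most $2\delta$. So (3) gives $\|\Lambda\|_F\le\sqrt R+2\delta\sqrt m\le3\delta\sqrt m$. By construction, $\Lambda=B^\top y$ for a matrix $y$ supported on $\Omega$, and $\|y\|_F\le\|B^{-1}\|\,\|\Lambda\|_F\le3\delta\sqrt{\Gamma m}$.

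### From the certificate to the error bound

For an arbitrary matrix $H$, write $h=\|\mathcal A(H)\|_F$ and $\Delta=\|X+H\|_*-\|X\|_*$. The sum of $UV^\top$ and the polar factor of $\mathcal P^\perp H$ has spectral norm at most $1$. Pairing this sum with $X+H$ gives

$$\Delta\ge\langle UV^\top,H\rangle+\|\mathcal P^\perp H\|_* .$$

Substitute $UV^\top=\Lambda+\sum_{k=1}^{\kappa-1}\mathcal P^\perp Z_k+Z_\kappa$. Since $|\langle\Lambda,H\rangle|=|\langle y,BH\rangle|\le\|y\|_Fh$ and $2\delta\le1/2$, we obtain

$$\tfrac12\|\mathcal P^\perp H\|_*\le\Delta+3\delta\sqrt{\Gamma m}\,h+\delta^\kappa\sqrt m\,\|H\|_F. \tag{5}$$

Next, $\|\mathcal A(\mathcal PH)\|_F\le h+\|\mathcal P^\perp H\|_F$ because $\|B\|\le1$. The tangent space bound and $\sqrt8+1\le4$ then give

$$\|H\|_F\le\|\mathcal PH\|_F+\|\mathcal P^\perp H\|_F\le4\sqrt{\Gamma/p}\,\big(h+\|\mathcal P^\perp H\|_*\big). \tag{6}$$

Insert (5) into (6). The coefficient of $\|H\|_F$ on the right is $8\delta^\kappa\sqrt{\Gamma m/p}$. This is at most $1/2$, since $m/p\le NT$ and $\kappa-1\ge\ell/2$. Also, (3) gives $1+6\delta\sqrt{\Gamma m}\le8\delta\sqrt{\Gamma m}=\frac14\sqrt{m/\Gamma}$. Therefore, for every $H$,

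$$\|H\|_F\le16\sqrt{\Gamma/p}\;\Delta+2\sqrt{m/p}\;h. \tag{7}$$

Now take $H=\widehat X-X$. For the constrained program (2), we have $\Delta\le0$ and $h\le2\epsilon$, so $\|H\|_F\le4\sqrt{m/p}\,\epsilon$.

For the penalized program (1), comparing the objective at $\widehat X$ and at $X$ gives

$$\lambda\Delta\le\|E\|_F^2-\|E-\mathcal A(H)\|_F^2\le2\epsilon h-h^2 .$$

With $\lambda=16\epsilon\sqrt{\Gamma/m}$, inequality (7) becomes

$$\|H\|_F\le\sqrt{m/p}\,\big(4h-h^2/\epsilon\big)\le4\sqrt{m/p}\;\epsilon .$$

This proves Theorem 1. ∎

### The concentration inequality

**Matrix Bernstein inequality** [14, Theorem 1.6]. *Let $G_i$ be finitely many independent, mean-zero random $r\times s$ matrices with $\|G_i\|\le K$. Suppose that $\|\sum\mathbb EG_iG_i^\top\|$ and $\|\sum\mathbb EG_i^\top G_i\|$ are at most $\sigma^2$. Then, for $x>0$,*

$$\Pr\Big(\Big\|\sum G_i\Big\|\ge x\Big)\le(r+s)\exp\Big(-\frac{x^2/2}{\sigma^2+Kx/3}\Big).$$

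We use it only in the following form. Call a deterministic family $(F_{nt})$ of matrices of a common size, with at most $NT$ rows and columns, *small* if

$$\max_{n,t}\|F_{nt}\|,\quad\Big\|\sum F_{nt}F_{nt}^\top\Big\|,\quad\Big\|\sum F_{nt}^\top F_{nt}\Big\|\quad\text{are all at most }9\rho^2 .$$

For a family of vectors, the last two quantities are at most $\sum\|F_{nt}\|^2$.

**Lemma 1.** *Fix one of the sets $\Omega_k$, let $q'\ge q$ be its inclusion probability, and put $\xi_{nt}=1-1_{(n,t)\in\Omega_k}/q'$. For any small family, $\|\sum\xi_{nt}F_{nt}\|\le\delta/\Gamma$ except with probability $(NT)^{-\beta-5}$.*

*Proof.* The $\xi_{nt}$ are independent and centered, with $|\xi_{nt}|\le1/q$ and $\mathbb E\xi_{nt}^2\le1/q$. Apply Bernstein's inequality with $K=\sigma^2=9\rho^2/q$ and $x=\delta/\Gamma\le1$. The exponent has magnitude at least

$$\frac{qx^2}{24\rho^2}\ge\frac{C\beta\ell}{8\cdot24\cdot32^2}\ge50\beta\ell .$$

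The failure probability is thus at most $2(NT)^{1-50\beta}\le(NT)^{-\beta-5}$. ∎

### A.1 Bounding one golfing step

**Lemma 2.** *For fixed $Z$ and $1\le k\le\kappa$, we have $\|(\mathcal I-\mathcal R_k)\mathcal PZ\|_\rho\le\delta\|Z\|_\rho$ except with probability $(1+N+T)(NT)^{-\beta-5}$.*

*Proof.* By homogeneity, assume $\|Z\|_\rho=1$. Put $W=\mathcal PZ$ and $w_{nt}=d_n^\top We_t$. The formula for $\mathcal P$ gives

$$\begin{aligned}
d_n^\top W&=(d_n^\top ZV)V^\top+(d_n^\top U)U^\top Z(I-VV^\top),\\
We_t&=U(U^\top Ze_t)+(I-UU^\top)ZV(V^\top e_t),\\
w_{nt}&=(d_n^\top U)(U^\top Ze_t)+(d_n^\top ZV)(V^\top e_t)-(d_n^\top U)\,U^\top ZV\,(V^\top e_t).
\end{aligned}$$

Every vector in parentheses has length at most $\rho$, and $\|Z\|\le1$. Using $\sum d_nd_n^\top\preceq I$ for the middle bound, we get

$$\sum_tw_{nt}^2\le4\rho^2,\qquad\sum_nw_{nt}^2\le4\rho^2,\qquad|w_{nt}|\le3\rho^2. \tag{8}$$

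By (4),

$$(\mathcal I-\mathcal R_k)W=\Gamma\sum_{n,t}\xi_{nt}F_{nt},\qquad F_{nt}=w_{nt}b_ne_t^\top.$$

By Lemma 1 and a union bound, it suffices to check that the $1+N+T$ families appearing in the definition of $\|\cdot\|_\rho$ are small.

- The matrices $F_{nt}$ have norm at most $3\rho^2$. By (4) and (8), both $\sum F_{nt}F_{nt}^\top=\sum_n\big(\sum_tw_{nt}^2\big)b_nb_n^\top$ and $\sum F_{nt}^\top F_{nt}=\sum_t\big(\sum_nw_{nt}^2\|b_n\|^2\big)e_te_t^\top$ have norm at most $4\rho^2$.

- For each pixel $j$, the vector $d_j^\top F_{nt}V/\rho$ vanishes unless $n=j$, and then has length at most $|w_{jt}|$. This family is small by (8).

- For each frame $s$, the vector $U^\top F_{nt}e_s/\rho$ vanishes unless $t=s$, and then has length at most $|w_{ns}|$. This family is small by (8). ∎

### A.2 Bounding the tangent component

**Lemma 3.** *Except with probability $(NT)^{-\beta-5}$, every $W$ in the range of $\mathcal P$ satisfies*

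$$\|W\|_F^2\le\frac{8\Gamma}p\sum_{(n,t)\in\Omega_0}(b_n^\top We_t)^2.$$

*Proof.* This is the standard argument of [4, 5]. Regard $g_{nt}=\mathcal P(b_ne_t^\top)$ as a vector in $\mathbb R^{NT}$. Then $\|g_{nt}\|^2\le\|U^\top b_n\|^2+\|V^\top e_t\|^2\le\rho^2$. Also $\sum g_{nt}g_{nt}^\top\preceq I$, because its quadratic form at $Z$ is $\|B\mathcal PZ\|_F^2$. Hence the family $g_{nt}g_{nt}^\top$ is small. Lemma 1 gives, for all $W$ in the range of $\mathcal P$ at once,

$$\frac4p\sum_{(n,t)\in\Omega_0}(b_n^\top We_t)^2\ge\|BW\|_F^2-\frac\delta\Gamma\|W\|_F^2\ge\frac1{2\Gamma}\|W\|_F^2.\qquad∎$$

### A.3 Bounding the number of samples per frame

**Lemma 4.** *The pattern $\Omega$ can be generated together with $\Omega_0,\dots,\Omega_\kappa$ so that it contains all of them, except with probability $(NT)^{-\beta-5}$.*

*Proof.* In each frame, if the batches select at most $L'$ distinct pixels, add uniformly random further pixels until there are $L'$. Otherwise, choose a fresh uniform set of $L'$ pixels. The frames are independent and the construction is invariant under permutations of the pixels, so $\Omega$ has the required law.

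The number $D$ of selections in one frame, counted with multiplicity, is a sum of independent indicators with total mean $L'/2$. Thus

$$\Pr(D>L')\le2^{-L'}\,\mathbb E2^D\le2^{-L'}e^{L'/2}\le e^{-L'/6}.$$

By (3), $Te^{-L'/6}\le(NT)^{-\beta-5}$. ∎

## B Appendix: Scanning whole lines

We prove Theorem 2 by listing the changes to Appendix A. The index $n$ now runs over lines, and the batches consist of line–frame pairs. Replace $b_n$ and $d_n$ by the matrices $B^\top S_n^\top$ and $B^{-1}S_n^\top/\Gamma$, and their lengths by spectral norms.

**Preliminary bounds:** We still have $\|B^{-1}\|^2\le\Gamma$. To see this, apply $(BB^\top)^{-1}$ to a top eigenvector and look at the line on which that vector is longest. The relations (4) hold with $d_j^\top b_n=1_{j=n}I/\Gamma$, the last one because

$$d_n=\Gamma^{-1}\sum_jb_j\,S_j(BB^\top)^{-1}S_n^\top .$$

Since $\|S_nBU\|_F^2\le(N/J)\|S_nBU\|^2$, we still have $N\rho^2\ge R/\Gamma$, and so (3) holds.

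**Lemma 2:** Now $w_{nt}=d_n^\top We_t$ is a vector and $F_{nt}=b_nw_{nt}e_t^\top$. In the definition of $\mathcal R_k$, the summand is likewise $b_nd_n^\top We_te_t^\top$. The same three identities give

$$\sum_tw_{nt}w_{nt}^\top\preceq4\rho^2I,\qquad\sum_n\|w_{nt}\|^2\le4\rho^2,\qquad\|w_{nt}\|\le3\rho^2 .$$

The first and third families are small as before. The nonzero members of the second are the matrices $F'_t=w_{jt}e_t^\top V/(\Gamma\rho)$. They have norm at most $3\rho^2$ and satisfy

$$\sum_tF'_tF_t'^\top\preceq\sum_tw_{jt}w_{jt}^\top\preceq4\rho^2I,\qquad\sum_tF_t'^\top F'_t\preceq9\rho^2V^\top V=9\rho^2I .$$

**Lemma 3:** Replace $g_{nt}g_{nt}^\top$ by its sum over the pixels of line $n$. These positive semidefinite operators still sum to at most $I$. Each has norm at most $\rho^2$, because

$$\|b_n^\top(\mathcal PZ)e_t\|\le\|U^\top b_n\|\,\|U^\top Z\|_F+\|V^\top e_t\|\,\|(I-UU^\top)Z\|_F\le\rho\|Z\|_F .$$

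**Lemma 4:** Count lines, so that $pJ$ replaces $L'$. If $u$ is a column of $U$, then $J\rho^2\ge\|Bu\|^2\ge1/\Gamma$, and hence $pJ\ge C\beta\ell$.

The deterministic part of the proof is unchanged. ∎
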